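\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\MVP}{\texttt{BatchMVP}}

\title{Batch Multivalid Coverage from the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jung, Noarov, Ramalingam and Roth: on a $\rho$-Lipschitz score distribution, their algorithm \MVP{} reaches $\alpha$-approximate multivalid coverage within $32\rho^3/\alpha^2$ rounds and improves pinball loss in every round. The algorithm and the constants are theirs. The proof applies the chain rule once, to the squared coverage error along the update that the algorithm actually makes. It needs neither an idealized update nor an analysis of how that update is rounded.

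Their two finite sample theorems for \MVP{} also become short, and both become stronger. (1) The algorithm cannot distinguish a sample from its histogram, so the same identity shows that it halts on a sample. This lowers the sufficient sample size from $\tilde O(\rho^9/\alpha^6)$ to $\tilde O(\rho^6/\alpha^5)$. (2) Generalization follows from Hoeffding's inequality for one bounded variable per model and group. This removes a factor $\sqrt m$ from the error bound, where $m$ is the number of bins.
\end{abstract}

\section{Introduction}

Suppose labeled examples $(x,y)$ are drawn from a distribution on $\cX\times\cY$, and that a non-conformity score $s(x,y)\in[0,1]$ measures how poorly $y$ fits $x$. A threshold model $f:\cX\to[0,1]$ turns the score into prediction sets
\[
\cT^f(x)=\{y: s(x,y)\le f(x)\}.
\]
Fix a target $q\in[0,1]$ and a finite collection $\cG$ of possibly overlapping groups $g:\cX\to\{0,1\}$. The sets have \emph{multivalid} coverage if
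\[
\Pr[y\in\cT^f(x)\mid g(x)=1,\ f(x)=v]\approx q
\]
for all groups $g$ and thresholds $v$, with more slack allowed on rarer events.

\citet{jnrr}, henceforth JNRR, obtain such sets with a greedy algorithm, \MVP. It keeps its thresholds on a grid. In each round it finds the worst pair $(g,v)$ and moves the corresponding examples to the grid point that gives them the most accurate coverage. Their main theorem says that this process stops quickly. Our aim is to prove it with as little machinery as possible.

\subsection{Our Results}

\paragraph{Convergence: One Identity}
JNRR analyze a round by splitting it in two: an ideal update to an exact quantile, followed by a move back to the grid. The first part needs a lower bound on the loss saved, and the second an upper bound on the loss given back. These come from extremal areas under Lipschitz curves, worked out for each direction of the update. We replace all of this by the identity
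\begin{equation}\label{eq:id}
2\rho\int_w^v e(u)\,du \;=\; e(v)^2-e(w)^2+2\int_w^v e(u)\bigl(\rho-e'(u)\bigr)\,du ,
\end{equation}
which is just $(e^2)'=2ee'$. Here $v$ and $w$ are the old and new thresholds, and $e(u)$ is the coverage error at threshold $u$ on the examples being moved. The integral on the left is the drop in their pinball loss. The term $e(v)^2$ is large by the choice of $(g,v)$, and $e(w)^2$ is small by the choice of $w$. The Lipschitz assumption says exactly that $\rho-e'\ge0$, and so the last integrand can have the wrong sign only in the bin next to $w$. This gives Theorem 3.2 of JNRR with its original constants (Theorem~\ref{thm:main}).

\paragraph{Halting on a Sample: The Same Identity}
An empirical distribution is not Lipschitz. JNRR therefore give a second and longer convergence proof, which splits each round in three and transfers both coverage errors and losses between sample and population. We observe that the run on a sample is also the run on its histogram, and that the histogram is Lipschitz wherever the algorithm makes an update. So \eqref{eq:id} applies again. We recover their Theorem 4.2 with a factor of order $\rho^3/\alpha$ fewer samples (Theorem~\ref{thm:halt}).

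\paragraph{Generalization: One Random Variable}
JNRR estimate each conditional coverage probability as a ratio, square the estimates, and sum the errors over thresholds. We instead write the whole calibration error of a group as the mean of one bounded variable, whose sample mean is at most the empirical calibration error. This strengthens their Theorem 4.1 (Theorem~\ref{thm:gen}).

\subsection{Additional Related Work}

Iterative patching with a potential function goes back to the multicalibration algorithm of \citet{hkrr}. From JNRR we keep three ideas: pinball loss as the potential, the pigeonhole bound on the worst pair $(g,v)$, and the union bound over all reachable models. We use none of their lemmas. \citet{roth} gives an exposition of quantile multicalibration. \citet{nr23} extend the algorithm and its guarantees to elicitable properties, and they too note that the empirical distribution does not inherit the Lipschitz condition.

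\citet{happymap} give a short convergence proof for a related algorithm, using smoothness of the expected pinball loss. That algorithm takes steps of a prescribed size and controls linear tests, so the proof does not cover the grid update of \MVP. \citet{yeli} place \MVP{} in a general boosting framework, with a stopping rule based on a validation set. For the optimal sample complexity of multicalibration, attained by other algorithms, see \citet{collina} and \citet{nr26}. We make no claim of optimality.

Our tools are elementary and have precedents. Identity \eqref{eq:id} is a one-dimensional form, with the remainder kept, of the classical comparison between the squared gradient of a smooth convex function and its excess value \citep[Theorem 2.1.5]{nesterov}. Spreading discrete data uniformly over bins is the jittering device of \citet{machado}, and JNRR suggest adding noise to the scores to enforce their assumption. For us the noise exists only in the analysis. Squared calibration error is well known to equal the best improvement in squared loss available from shifting each level set; \citet{globus} and \citet{blasiok} develop this point of view. The variable in our generalization proof is the improvement from that shift. The related upward bias of the empirical calibration error is studied by \citet{kumar}.

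\section{Preliminaries}

Since $y\in\cT^f(x)$ exactly when $s(x,y)\le f(x)$, we work with the joint distribution $\cS$ of the features $x$ and the score $s$.

\begin{definition}
$\cS$ is \emph{$\rho$-Lipschitz} if for every $x$ the conditional distribution of $s$ given $x$ has no atoms and has a $\rho$-Lipschitz CDF. Equivalently, it has a density bounded by $\rho$.
\end{definition}

This is what JNRR call $\rho$-Lipschitz and continuous. It forces $\rho\ge1$. By averaging, the density bound also holds conditionally on $x\in B$, for every $B\subseteq\cX$ of positive probability.

For a positive integer $m$, the \emph{grid} is $V=\{0,\frac1m,\dots,1\}$ and the \emph{bins} are $[0,\frac1m],(\frac1m,\frac2m],\dots,(\frac{m-1}m,1]$. The \emph{cells} of a model $f:\cX\to V$ are the sets $B_{g,v}=\{x: g(x)=1,\ f(x)=v\}$. We write $\Pr[B]$ for $\Pr[x\in B]$, and define the \emph{coverage error} on $B$ as the nondecreasing function
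\[
e_B(u)=\Pr[s\le u\mid x\in B]-q .
\]
If $\Pr[B]=0$ we set $e_B=0$.

\begin{definition}
A model $f:\cX\to V$ is \emph{$\alpha$-approximately $q$-quantile multicalibrated} with respect to $\cG$ if
\[
K(f,g):=\sum_{v\in V}\Pr[B_{g,v}]\,e_{B_{g,v}}(v)^2\le\alpha\qquad\text{for every }g\in\cG .
\]
\end{definition}

In the notation of JNRR, $K(f,g)=\Pr[g(x)=1]\,Q(f,g)$. Since $K\le1$, there is nothing to do when $\alpha\ge1$. We assume $0<\alpha<1$ throughout.

\section{The Algorithm}\label{sec:alg}

\subsection{Algorithmic Preliminaries}

We need one lemma, describing the effect of a single update on pinball loss. Complete proofs are in the Appendix.

\begin{definition}
The \emph{pinball loss} of a model $f:\cX\to[0,1]$ is $PB(f)=\E[L_q(f(x),s)]\in[0,1]$, where
\[
L_q(\tau,s)=(\tau-s)\bigl(\ind[s\le\tau]-q\bigr)=\int_s^\tau\bigl(\ind[s\le u]-q\bigr)\,du .
\]
\end{definition}

\begin{definition}[Patch]
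To \emph{patch} $f$ on a cell $B=B_{g,v}$ is to change its value on $B$ from $v$ to a point $w\in V$ that minimizes $|e_B(w)|$. Ties may be broken in any way that does not overshoot the quantile by more than one bin:
\begin{equation}\label{eq:tie}
e_B(w+\tfrac1m)\ge0\ \text{ if } w<v,\qquad\qquad e_B(w-\tfrac1m)\le0\ \text{ if } w>v .
\end{equation}
\end{definition}

\begin{remark}
The minimizer closest to $v$ always satisfies \eqref{eq:tie}, and so a unique minimizer does. For example, if $w<v$ then $e_B(w+\frac1m)$ is at least $e_B(w)$ and is strictly larger in absolute value, so it is positive. JNRR state no rule for ties, but their proof takes $w$ to be within $1/m$ of an exact $q$-quantile on $B$. By monotonicity every such choice satisfies \eqref{eq:tie} as well. Some rule is necessary: under arbitrary tie-breaking their theorem is false (Appendix~\ref{app:ties}).
\end{remark}

\begin{lemma}\label{lem:patch}
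Let $\cS$ be any distribution, and let $B=B_{g,v}$ be a cell of $f$ with $\Pr[B]>0$ on which the score has a conditional density bounded by $\rho$. Let $f'$ be the result of patching $f$ on $B$, with new value $w$. Then $|e_B(w)|\le\rho/(2m)$ and
\[
2\rho\,\bigl(PB(f)-PB(f')\bigr)\;\ge\;\Pr[B]\,e_B(v)^2-e_B(w)^2-\frac{\rho^2}{m^2}.
\]
If the density is constant on each bin, the term $\rho^2/m^2$ can be omitted.
\end{lemma}

The last sentence of the lemma is used only in Section~\ref{sec:gen}.

\subsection{\MVP: Convergence to Multivalid Coverage}

Algorithm~\ref{alg:mvp} is Algorithm 2 of JNRR, written in terms of the new threshold $w$ instead of the signed shift $w-v$.

\begin{algorithm}[H]
Let $f_0$ be $f$ rounded to the grid $V$, and let $t=0$\;
\While{$K(f_t,g)>\alpha$ for some $g\in\cG$}{
Choose a cell $B=B_{g,v}$ of $f_t$ that maximizes $\Pr[B]\,e_B(v)^2$ over $\cG\times V$\;
Patch $f_t$ on $B$ to obtain $f_{t+1}$, and increase $t$ by one\;
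}
Output $f_t$\;
\caption{\MVP$(f,\alpha,q,\cG,\cS,m)$}
\label{alg:mvp}
\end{algorithm}

\begin{theorem}[JNRR, Theorem 3.2]\label{thm:main}
Let $\cS$ be $\rho$-Lipschitz and let $m=\lceil 8\rho^2/\alpha\rceil$. Then \MVP{} halts after $T\le32\rho^3/\alpha^2$ rounds, and its output $f_T$ has the following properties.
\begin{enumerate}
\item $PB(f_T)\le PB(f_0)-T\,\dfrac{\alpha^2}{32\rho^3}$.
\item $f_T$ is $\alpha$-approximately $q$-quantile multicalibrated with respect to $\cG$. In particular, on every cell of positive probability,
\[
\Bigl|\Pr[y\in\cT^{f_T}(x)\mid g(x)=1,\ f_T(x)=v]-q\Bigr|\le\sqrt{\frac{\alpha}{\Pr[g(x)=1,\ f_T(x)=v]}} .
\]
\end{enumerate}
\end{theorem}

The theorem follows at once from Lemma~\ref{lem:patch}. On the chosen cell the first term exceeds $\alpha/(m+1)$, while the two subtracted terms total at most $\frac54\rho^2/m^2$.

\section{Out of Sample Generalization}\label{sec:gen}

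Now let $(x_i,s_i)_{i=1}^n$ be i.i.d.\ draws from $\cS$, and run \MVP{} on their empirical distribution $\tilde\cS$. The initial model and the groups are fixed before the sample is drawn. Let $0<\delta<1$.

A round is described by a triple $(g,v,w)$, and there are
\[
N=(m+1)^2|\cG|
\]
triples. Following JNRR, let $\cC_t$ be the set of models obtained from $f_0$ by applying any $t$ triples in turn. This set does not depend on the sample, it contains $f_t$, and $|\cC_t|\le N^t$. Since $w=v$ is allowed, $\cC_t\subseteq\cC_{t+1}$.

We first bound the out of sample error in terms of the number of rounds actually taken.

\begin{theorem}\label{thm:gen}
For any distribution $\cS$ and any $m$, the following holds with probability at least $1-\delta$. If \MVP{} on $\tilde\cS$ halts after $T$ rounds, then its output is $\alpha'$-approximately $q$-quantile multicalibrated with respect to $\cG$ on $\cS$, where
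\[
\alpha'=\alpha+\sqrt{\frac{2\bigl(\ln(1/\delta)+(T+1)\ln(2N)\bigr)}{n}} .
\]
\end{theorem}

We then bound the number of rounds. The algorithm compares scores only with grid points, so its run does not change if each score is spread uniformly over its bin. Every cell that it patches contains many sample points, and a Chernoff bound shows that on such cells the resulting density is at most slightly above $\rho$. Lemma~\ref{lem:patch} requires nothing more.

\begin{theorem}\label{thm:halt}
Let $\cS$ be $\rho$-Lipschitz, let $m\ge\rho^2/(2\alpha)$, and put $T^*=16\rho m/\alpha$. If
\[
n\ge\frac{4050\,m^2}{\alpha\rho}\Bigl(\ln(1/\delta)+(T^*+1)\ln N\Bigr),
\]
then with probability at least $1-\delta$, \MVP{} on $\tilde\cS$ halts after at most $T^*$ rounds.
\end{theorem}

In their finite sample analysis JNRR take $m=\rho^2/(2\alpha)$, which gives $T^*=8\rho^3/\alpha^2$. Appendix~\ref{app:compare} checks that the two theorems above then imply their Theorems 4.1 and 4.2, constants included.

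\begin{thebibliography}{99}

\bibitem[B{\l}asiok et~al.(2023)]{blasiok}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
When does optimizing a proper loss yield calibration? In \emph{NeurIPS}, 2023.

\bibitem[Collina et~al.(2026)]{collina}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Deng et~al.(2023)]{happymap}
Z.~Deng, C.~Dwork, and L.~Zhang.
HappyMap: A generalized multicalibration method. In \emph{ITCS}, 2023. arXiv:2303.04379.

\bibitem[Dubhashi and Panconesi(2009)]{dp}
D.~Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem[Globus-Harris et~al.(2023)]{globus}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell.
Multicalibration as boosting for regression. In \emph{ICML}, 2023. arXiv:2301.13767.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr}
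\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Jung et~al.(2022)]{jnrr}
C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth.
Batch multivalid conformal prediction. arXiv:2209.15145, 2022; also in \emph{ICLR}, 2023. Numbering and comments here refer to the 2022 arXiv text.

\bibitem[Kumar et~al.(2019)]{kumar}
A.~Kumar, P.~Liang, and T.~Ma.
Verified uncertainty calibration. In \emph{NeurIPS}, 2019. arXiv:1909.10155.

\bibitem[Machado and Santos~Silva(2005)]{machado}
J.~A.~F. Machado and J.~M.~C. Santos~Silva.
Quantiles for counts. \emph{J. Amer. Statist. Assoc.}, 100:1226--1237, 2005.

\bibitem[Nesterov(2004)]{nesterov}
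Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Noarov and Roth(2023)]{nr23}
G.~Noarov and A.~Roth.
The statistical scope of multicalibration. In \emph{ICML}, 2023. arXiv:2302.08507.

\bibitem[Noarov and Roth(2026)]{nr26}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Roth(2022)]{roth}
A.~Roth.
\emph{Uncertain: Modern Topics in Uncertainty Estimation}. Lecture notes, working draft, 2022.

\bibitem[Ye and Li(2026)]{yeli}
H.~Ye and H.~Li.
Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.

\end{thebibliography}

\appendix

\section{Missing Details from Section~\ref{sec:alg}}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Write $e=e_B$. This function is absolutely continuous, with $0\le e'\le\rho$ almost everywhere. Along the grid it climbs from $-q\le0$ to $1-q\ge0$ in steps of at most $\rho/m$, so $|e(w)|\le\rho/(2m)$.

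The integral form of $L_q$ gives $PB(f)-PB(f')=\Pr[B]\int_w^v e$, and the chain rule gives
\[
2\rho\int_w^v e=e(v)^2-e(w)^2+2R,\qquad\text{where } R=\int_w^v e\cdot(\rho-e').
\]
Since $\Pr[B]\le1$, it suffices to show that $R\ge-\rho^2/(2m^2)$. If $w=v$ then $R=0$. Replacing $e(u),v,w$ by $-e(1-u),1-v,1-w$ preserves $R$ and \eqref{eq:tie}, so we may assume $w<v$. Then $e\ge0$ to the right of $w+\frac1m$ by \eqref{eq:tie}, and $e\ge-|e(w)|$ to the right of $w$. Hence
\[
R\;\ge\;\int_w^{w+1/m}e\cdot(\rho-e')\;\ge\;-|e(w)|\,\frac\rho m\;\ge\;-\frac{\rho^2}{2m^2}.
\]

If $e'$ is constant on this bin, the middle integral is a nonnegative multiple of $e(w)+e(w+\frac1m)$. By \eqref{eq:tie} and the minimality of $|e(w)|$ we have $e(w+\frac1m)\ge|e(w)|$, so $R\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every round some $K(f_t,g)$ exceeds $\alpha$. It is a sum of $m+1$ terms, so the chosen cell satisfies
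\begin{equation}\label{eq:pigeon}
\Pr[B]\,e_B(v)^2>\frac{\alpha}{m+1}.
\end{equation}
We have $m\ge8\rho^2/\alpha$, and $m+1\le10\rho^2/\alpha$ because $\alpha<1\le\rho$. Lemma~\ref{lem:patch} therefore gives
\[
2\rho\bigl(PB(f_t)-PB(f_{t+1})\bigr)\ge\frac\alpha{m+1}-\frac{5\rho^2}{4m^2}\ge\Bigl(\frac1{10}-\frac5{256}\Bigr)\frac{\alpha^2}{\rho^2}\ge\frac{\alpha^2}{16\rho^2}.
\]
So every round lowers $PB\in[0,1]$ by at least $\alpha^2/(32\rho^3)$. This proves the bound on $T$ and part 1. Part 2 is the stopping condition, and its displayed inequality says that each term of $K(f_T,g)$ is at most $\alpha$.
\end{proof}

\subsection{On the rule for ties}\label{app:ties}

The following example, which is not used in any proof, shows that part 1 of Theorem~\ref{thm:main} can fail without \eqref{eq:tie}. Let $\cG=\{\cX\}$ and let $s$ be uniform on $[\frac12,1]$, independently of $x$. Take $\rho=2$, $\alpha=3200\cdot10^{-6}$, $m=8\rho^2/\alpha=10^4$ and $q=10^{-4}$. Every cell of positive mass has coverage error $e(u)=\max(2u-1,0)-q$.

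Let $f_0$ take $50$ grid values in $[0.9,1]$, with masses chosen so that each contributes $63\cdot10^{-6}$ to $K$. Each of these masses is below $10^{-4}$. Put the remaining mass $p>0.99$ at $v=0.505$, where it contributes more than $97\cdot10^{-6}$. Then $K>\alpha$, and the cell at $v$ is chosen. The point $w=0$ is one of the minimizers of $|e|$ on the grid. Moving there leaves $K\le3150\cdot10^{-6}+q^2<\alpha$, so the algorithm stops. But
\[
PB(f_0)-PB(f_1)=p\int_0^{0.505}e=p\,(25-50.5)\cdot10^{-6}<0 .
\]

\section{Missing Details from Section~\ref{sec:gen}}

\subsection{Concentration bounds}

We use two standard inequalities \citep{hoeffding,dp}.
\begin{itemize}
\item \emph{Hoeffding.} If $Z_1,\dots,Z_n$ are i.i.d.\ with values in $[-1,1]$ and $\epsilon>0$, then
$\Pr[\E Z_1-\frac1n\sum_iZ_i>\epsilon]\le\exp(-n\epsilon^2/2)$.
\item \emph{Chernoff.} If $X$ is a sum of independent $\{0,1\}$ variables, $\E X\le\mu$ and $0<\eta<1$, then
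$\Pr[X>(1+\eta)\mu]\le\exp(-\eta^2\mu/3)$.
\end{itemize}

\subsection{Out of sample calibration error}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Tildes denote quantities computed under $\tilde\cS$. Fix $f:\cX\to V$ and $g\in\cG$. Let $r=\ind[s\le f(x)]-q$. Let $c(x)$ be the population error $e_{B_{g,v}}(v)$ when $x\in B_{g,v}$, and let $c(x)=0$ when $g(x)=0$. Both $r$ and $c$ lie in $[-q,1-q]$, so
\[
Z=2cr-c^2=r^2-(r-c)^2
\]
lies in $[-1,1]$. As a function of $(x,s)$, it does not depend on the sample.

On a cell $B=B_{g,v}$, the population mean of $Z$ is $e_B(v)^2$. Its empirical mean there is $2e_B(v)\tilde e_B(v)-e_B(v)^2\le\tilde e_B(v)^2$. Weighting by the masses of the cells and summing,
\[
\E Z=K(f,g),\qquad\qquad\frac1n\sum_{i=1}^nZ(x_i,s_i)\le\tilde K(f,g).
\]
By Hoeffding's inequality, $K(f,g)>\tilde K(f,g)+\epsilon$ with probability at most $\exp(-n\epsilon^2/2)$.

For each $t\ge0$, apply this to the at most $N^{t+1}$ pairs in $\cC_t\times\cG$, with $\epsilon_t$ defined by $\exp(-n\epsilon_t^2/2)=\delta(2N)^{-(t+1)}$. The total failure probability is at most $\sum_{t\ge0}\delta2^{-(t+1)}=\delta$. The output lies in $\cC_T$ and has $\tilde K(f_T,g)\le\alpha$ for all $g$. So, outside the failure event, $K(f_T,g)\le\alpha+\epsilon_T=\alpha'$.
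\end{proof}

\subsection{Halting on a sample}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
Let $\bar\cS$ be the distribution that picks $i\in\{1,\dots,n\}$ uniformly and returns $x_i$ together with a uniform point of the bin containing $s_i$. Almost surely no $s_i$ is $0$. Then $\bar\cS$ and $\tilde\cS$ agree on $\Pr[B]$ and on $e_B(u)$ for all $B$ and all $u\in V$, so a run on $\tilde\cS$ is a run on $\bar\cS$. Let $\overline{PB}\in[0,1]$ be pinball loss under $\bar\cS$. It suffices to show that each executed round $t\in\{0,\dots,\lfloor T^*\rfloor\}$ lowers $\overline{PB}$ by at least $1/T^*$, since then not all of these rounds can be executed.

Suppose first that $m\ge2$, so that $\alpha/(m+1)\ge2\alpha/(3m)$. Call a cell \emph{heavy} if it contains $k\ge2n\alpha/(3m)$ sample points. By \eqref{eq:pigeon} and $|e_B|\le1$, only heavy cells are patched. Condition on $x_1,\dots,x_n$. This determines which cells of the models in $\cC_{\lfloor T^*\rfloor}$ are heavy. The scores remain independent, and each lands in a given bin with probability at most $\rho/m$.

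Put $\bar\rho=\frac{31}{30}\rho$. By the Chernoff bound, the probability that more than $k\bar\rho/m$ scores of a given heavy cell land in a given bin is at most
\[
\exp\Bigl(-\frac{k\rho}{2700\,m}\Bigr)\le\exp\Bigl(-\frac{n\alpha\rho}{4050\,m^2}\Bigr)\le\delta N^{-(T^*+1)} .
\]
There are at most $N^{T^*}|\cG|(m+1)m\le N^{T^*+1}$ pairs of a cell and a bin. So with probability at least $1-\delta$, the conditional score density under $\bar\cS$ is bounded by $\bar\rho$ on all these heavy cells. It is also constant on each bin. Lemma~\ref{lem:patch}, together with \eqref{eq:pigeon} and $\rho^2/m\le2\alpha$, now gives
\[
\overline{PB}(f_t)-\overline{PB}(f_{t+1})
\ge\frac1{2\bar\rho}\Bigl(\frac{2\alpha}{3m}-\frac{\bar\rho^2}{4m^2}\Bigr)
\ge\frac{15}{31}\Bigl(\frac23-\frac{961}{1800}\Bigr)\frac{\alpha}{\rho m}
=\frac{239}{3720}\cdot\frac\alpha{\rho m}\ge\frac1{T^*}.
\]

Finally, if $m=1$ then $\alpha\ge\frac12$, and under $\bar\cS$ the score is uniform on $[0,1]$ on every cell of positive mass. A round can occur only if $\max(q,1-q)^2>\frac12$, and then $e_B(w)^2=\min(q,1-q)^2<\frac18\le\frac\alpha4$. By Lemma~\ref{lem:patch} and \eqref{eq:pigeon}, the round lowers $\overline{PB}$ by at least $\frac1{2\rho}(\frac\alpha2-\frac\alpha4)\ge1/T^*$.
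\end{proof}

\subsection{Comparison with the original bounds}\label{app:compare}

Let $m=\rho^2/(2\alpha)$ and $M=\rho^4|\cG|/\alpha^2=4m^2|\cG|$, so that $4\le N\le M$.

For $T\ge1$, the excess $\alpha'-\alpha$ allowed by Theorem 4.1 of JNRR is at least $21\sqrt{3m\Lambda/n}$, where $\Lambda=\ln\frac{4\pi^2T^2}{3\delta}+T\ln M$. Since $(T+1)\ln(2N)\le4T\ln M$, the excess in Theorem~\ref{thm:gen} is at most $\sqrt{8\Lambda/n}$.

Theorem 4.2 of JNRR promises at most $T^*=8\rho^3/\alpha^2$ rounds when
\[
n\ge92928\,\frac{\rho^6}{\alpha^4}\Bigl(\ln\frac{128\rho^3}{\alpha^2\delta}+T^*\ln M\Bigr).
\]
Since $T^*+1\le2T^*$, Theorem~\ref{thm:halt} gives the same conclusion as soon as
\[
n\ge2025\,\frac{\rho^3}{\alpha^3}\Bigl(\ln\frac1\delta+T^*\ln M\Bigr).
\]

\begin{remark}
The histogram argument also avoids two gaps in the original proof of Theorem 4.2. First, that proof bounds the change in loss by $\frac{\rho}{8m^2}-\frac{\alpha}{8m\rho}$ plus sampling error. At $m=\rho^2/(2\alpha)$ this expression equals $+\alpha^2/(4\rho^3)$, whereas the proof uses $-\alpha^2/(4\rho^3)$. Second, it takes the grid point with the smallest absolute empirical coverage error to minimize empirical pinball loss over the grid, which need not hold. Theorem~\ref{thm:halt} shows that, with ties broken as in \eqref{eq:tie}, the statement is nevertheless correct.
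\end{remark}

\end{document}
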